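\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}

\title{Wall Instability and a Logarithmic Depth--Resolution Law\\ for Truncated Differentiation in Inverse Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many solver iterations must be differentiated to recover the mobility of a potential mean-field game from observed densities.
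The forward solver is a preconditioned primal-dual hybrid gradient (PDHG) method, its last $r$ iterations are tracked (JFB-$r$), and the mobility is sought among cosine polynomials of degree $k$.
In a box of dimension at least two, the critical depth has order $\log k$.
For all admissible step sizes and every finite family of nondegenerate instances, the true mobility is unstable under training at some depth comparable to $\log k$.
If the primal step exceeds an explicit threshold, it is unstable at every smaller depth as well.
Conversely, when the terminal density is carried as a separate unknown, every depth above $C\log k$ gives local linear convergence.
In two and three dimensions both conclusions pass to the upwind scheme on fine grids, without strict complementarity or exact detachment.
The instability comes from waves at $45^\circ$ to the flow along the no-flux walls: to leading order the density does not respond to them, but the truncated derivative does.
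\end{abstract}

\section{Introduction}

In an inverse mean-field game (MFG), one infers the cost that drives a population from observations of its motion~\cite{ding}.
For potential MFGs the equilibrium can be computed by preconditioned PDHG~\cite{jacobs,liu21}, and the cost can be fitted by differentiating through this solver.
Liu, Chow, and Wu Fung~\cite{lcf} proposed to differentiate only the last $r$ iterations, a form of Jacobian-free backpropagation that they call JFB-$r$.
They proved that, on a fixed grid and at a fixed parameter, the resulting direction tends to the gradient as $r\to\infty$, provided that the active set is locally constant and the detach point is an exact equilibrium.
This leaves open which depths actually recover the true cost.

The available theory does not decide the question.
Descent and convergence theorems for JFB assume a contraction and a well-conditioned parameter Jacobian~\cite{jfb,gelphman}.
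Geometric bounds on the truncation bias give approximate stationarity, and a scalar example shows that they cannot give exact stationarity in general~\cite{shaban}.
With consistent data, however, the true cost is stationary at every depth, and what matters is its stability.

Let $J$ be the derivative of the density with respect to the cost and $J_r$ its truncation.
Near the truth, JFB-$r$ is a Landweber iteration in which $J^*$ has been replaced by $J_r^*$.
It is known from tomography that such an iteration fails when $J_r^*J$ has an eigenvalue with negative real part~\cite{dong}.
(One-shot methods, which keep the adjoint state between outer steps, do not have this mismatch~\cite{bhv}.)
We show that the no-flux walls force such eigenvalues, and we find the resolution at which they appear.

\subsection{Contributions}
\begin{itemize}
\item We identify the continuum limit of JFB-$r$ for the upwind scheme, allowing active-set changes and inexact detachment (Proposition~\ref{prop:limit}).
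\item We prove that the depth beyond which training is stable at resolution $k$ is at least of order $\log k$, however many instances are observed.
This applies to the solver of~\cite{lcf} and to a variant with a separate terminal unknown.
For the variant we prove a matching upper bound (Theorem~\ref{thm:main}).
\item We deduce that training on fine grids escapes from almost every nearby initialization at the unstable depths, and recovers the mobility at the stable ones (Theorem~\ref{thm:train}).
\item We show that one fixed depth serves all resolutions in regions where the $45^\circ$ degeneracy is absent (Proposition~\ref{prop:elliptic}).
\end{itemize}

\section{Setup and Discretization}

\subsection{Mean-Field Game Formulation}

Let $\Omega=(0,1)^d$, $\Omega_T=(0,T)\times\Omega$, and $\gamma,\gamma_T>0$.
Given a mobility $c(s)>0$ and positive probability densities $\mu_0,\mu_1$, the equilibrium minimizes
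\begin{equation}\label{eq:f}
\int_{\Omega_T}\Bigl(\frac{|m|^2}{2c\rho}+\gamma\rho\log\rho\Bigr)
+\gamma_T\int_\Omega\rho(T)\log\frac{\rho(T)}{\mu_1}
\end{equation}
subject to $\rho_t+\dv m=0$, $\rho(0)=\mu_0$, and no flux through $\partial\Omega$.
With $v=m/\rho$, the optimality conditions are
\begin{equation}\label{eq:mfg}
v=c\nabla\phi,\qquad
\phi_t+\tfrac c2|\nabla\phi|^2=\gamma(1+\log\rho),\qquad
\phi(T)=-\gamma_T\Bigl(1+\log\frac{\rho(T)}{\mu_1}\Bigr).
\end{equation}
We call a function \emph{smooth} if its even extension in $s$ to $\T^d=(\R/2\mathbb Z)^d$ is $C^\infty$.
The parameter space at resolution $k$ is
\[
V_k=\operatorname{span}\Bigl\{\textstyle\prod_l\cos(\pi n_ls_l):0\le n_l\le k\Bigr\}\subset L^2(\Omega),
\]
with orthogonal projection $P_k$.
Unlabelled norms are $L^2$ norms.
An \emph{instance} is a pair $(\mu_0,\mu_1)$, and an \emph{edge} is a one-dimensional face of $\overline\Omega$.

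\begin{assumption}[Nondegenerate instances]\label{asm}
The true mobility $c^\star$ is a positive element of some $V_{k_0}$.
Finitely many instances are observed, each with a smooth equilibrium of positive density $\rho^\star$ at $c^\star$.
Moreover:
\begin{enumerate}
\item[(a)] in some instance, $v\not\equiv0$ on $[0,T]\times\Gamma$ for some edge $\Gamma$;
\item[(b)] in no instance does a component of $v$ vanish identically;
\item[(c)] there is no point of $\overline\Omega$ at which $\nabla\phi(T)$ vanishes to infinite order in every instance.
\end{enumerate}
\end{assumption}

We write formulas for one instance; integrals in time are understood to be summed over the instances, and maxima to range over them.
Always $k\ge k_0$.
Constants $C>1$ may change from line to line and, outside appendix~\ref{app:limit}, depend only on the true equilibria, the model, and the step sizes.

\begin{remark}
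Smooth equilibria exist for all smooth data when $c^\star$ is constant~\cite[Theorem~1.1]{munoz}, and for nearly uniform smooth data for any $c^\star$, by the implicit function argument in appendix~\ref{app:limit}.
By~\eqref{eq:mfg}, condition (a) holds whenever $\mu_0$ is not constant on $\Gamma$, as in the two-dimensional single-instance experiments of~\cite{lcf}.
For an example with all three properties, take $c^\star=\mu_1=1$ and $\mu_0=1+\varepsilon\sum_l\cos\pi s_l$ with $\varepsilon$ small.
The first-order term of $\phi$ is $\varepsilon f(t)\sum_l\cos\pi s_l$, where $f''=\gamma\pi^2f$, $f'(0)=\gamma$, and $\gamma f(T)=-\gamma_Tf'(T)$.
Hence $f(T)\ne0$, and (a)--(c) hold for these and all nearby data.
\end{remark}

\subsection{Discretized Forward Problem and PDHG Solver}

We use the scheme of~\cite{lcf}, with cell width $h$, time step $h_t=T/N_t$, and $h_t/h$ in a fixed compact subset of $(0,\infty)$.
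Each space-time cell carries a density $\rho^{j+1}_i$ and $2d$ flux \emph{slots} $m^{+,j}_{i,l}\ge0\ge m^{-,j}_{i,l}$.
The flux from cell $i$ to its next neighbor $i'$ in direction $l$ is $m^{+,j}_{i,l}+m^{-,j}_{i',l}$, and slots pointing out of $\Omega$ are removed.
The discrete continuity equation is written $Kx=b$, with $x=(\rho,m^+,m^-)$.
The objective $f_c$ is the Riemann sum of~\eqref{eq:f}, with $|m|^2=|m^+|^2+|m^-|^2$ and with $c,\mu_0,\mu_1$ sampled at cell centers, plus the indicator of the sign constraints.
Grid functions are identified with piecewise constant functions.

Let $\Pi_h$ be the orthogonal projection onto the range of $K^*$, and let $Kx_b=b$.
In the variable $u=-\tau K^*\phi$, PDHG with preconditioner $KK^*$ and step sizes $\tau\sigma<1$ reads
\begin{equation}\label{eq:pdhg}
u^{n+1}=u^n-\tau\sigma\,\Pi_h(x^n-x_b),\qquad
x^{n+1}=\prox_{\tau f_c}(x^n+2u^{n+1}-u^n).
\end{equation}
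This is the exact-proximal map of~\cite{lcf}, and we call it the \emph{standard solver}.
The \emph{lifted solver} is~\eqref{eq:pdhg} for an equivalent formulation, in which the terminal cost acts on an additional unknown $\zeta$, measured in $L^2(\Omega)$, and $K$ includes the constraint $\zeta=\rho^{N_t}$.
Both solvers compute the same discrete density and flux.

\subsection{JFB-$r$ Training}

Write $c=c^\star+\theta$ with $\theta\in V_k$.
One outer step first runs the solver, from any warm start, until its state $(x^0,u^0)$ is within $\delta$ of the fixed point.
It then detaches this state and tracks $r$ more iterations.
The direction $d_h\in V_k$ and the update are
\begin{equation}\label{eq:train}
\langle d_h,\theta'\rangle=\bigl\langle\partial_c\rho^{(r)}[\theta'],\,\rho^{(r)}-\rho^{\rm obs}\bigr\rangle\quad(\theta'\in V_k),
\qquad \theta_{i+1}=\theta_i-\eta\,d_h,
\end{equation}
where $\rho^{(r)}$ is the density of $x^r$ and $\|\rho^{\rm obs}-\rho^\star\|\le\delta$.
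At $y=0$, automatic differentiation may assign any value in $[0,1]$ to the derivatives of $\max(y,0)$ and $\min(y,0)$.

\section{Continuum Limit of the Truncated Derivative}

Fix a smooth equilibrium.
On triples $\dot x=(\dot\rho,\dot m,\dot\zeta)$ in $\cH=L^2(\Omega_T)^{1+d}\times L^2(\Omega)$, the Hessian of~\eqref{eq:f} is the bounded, coercive multiplication operator $Q$ given by
\[
\langle Q\dot x,\dot x\rangle=\int_{\Omega_T}\Bigl(\frac{|\dot m-\dot\rho v|^2}{c\rho}+\frac{\gamma\dot\rho^2}{\rho}\Bigr)+\gamma_T\int_\Omega\frac{\dot\zeta^2}{\rho(T)} .
\]
Put $B\theta=\theta c^{-2}(\frac12|v|^2,-v,0)$ and $\Lambda\psi=(\psi_t,\nabla\psi,-\psi(T))$.
The exact sensitivity $J\theta=\dot\rho$ is defined by
\begin{equation}\label{eq:J}
Q\dot x+B\theta=\Lambda\psi,\qquad \psi\in H^1(\Omega_T),\qquad \dot x\perp\Lambda H^1(\Omega_T).
\end{equation}

Let $X=H^1(\Omega_T)$ for the lifted solver and $X=\{\psi\in H^1:\psi(T)=0\}$ for the standard one.
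For $y\in\cH$ set $Sy=\Lambda\psi$, where $\psi\in X$ solves
\begin{equation}\label{eq:S}
\langle\Lambda\psi,\Lambda\chi\rangle+\langle\nabla\psi,\nabla\chi\rangle=\langle y,\Lambda\chi\rangle\qquad(\chi\in X).
\end{equation}
The spatial gradient is counted twice because each face has two slots.
The operator $S$ is self-adjoint, and $\frac12\Pi\le S\le\Pi$ for the orthogonal projection $\Pi$ onto $\Lambda X$.
The truncated sensitivity $J_r\theta$ is the density component of $\dot x^r$, where $\dot x^0=\dot u^0=0$ and
\begin{equation}\label{eq:Jr}
\dot u^{n+1}=\dot u^n-\tau\sigma S\dot x^n,\qquad
(I+\tau Q)\dot x^{n+1}=\dot x^n+2\dot u^{n+1}-\dot u^n-\tau B\theta .
\end{equation}
We write $\rho_\theta$ and $J_{r,\theta}$ for these objects at $c^\star+\theta$; without a subscript they are taken at $c^\star$.

\begin{proposition}[Continuum limit of JFB-$r$]\label{prop:limit}
Let $d\le3$, let Assumption~\ref{asm} hold, and fix $k$ and $r$.
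On some closed ball $\mathcal B\subset V_k$ centered at $0$, the field
$D(\theta)=P_kJ_{r,\theta}^*(\rho_\theta-\rho^\star)$
is smooth, with $D(0)=0$ and
\[
D'(0)=A_{r,k}:=P_kJ_r^*J|_{V_k}.
\]
As $h,\delta\to0$, $d_h\to D(\theta)$ uniformly over $\theta\in\mathcal B$, detach points, observations, and derivative conventions.
\end{proposition}

The proof, in appendix~\ref{app:limit}, assumes no pointwise bound on the discrete solutions.
For the lifted solver the truncation error is geometrically small at all frequencies at once.
The argument is Rockafellar's rate for the proximal point method~\cite{rockafellar}, in the resolvent form used in~\cite{lcf}.

\begin{lemma}[Truncation error]\label{lem:geo}
For the lifted solver there is $q<1$ such that $\|J_r-J\|\le Cq^r$.
\end{lemma}

\begin{proof}
The pair $(\dot x,\tau\Lambda\psi)$ from~\eqref{eq:J} is a fixed point of~\eqref{eq:Jr} in $\cH\times\Lambda X$.
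The errors $z^n$ satisfy $\cM(z^{n+1}-z^n)+Hz^{n+1}=0$, where
\[
\cM=\begin{pmatrix}I&-I\\-\Pi&(\tau\sigma S)^{-1}\end{pmatrix},\qquad
H=\begin{pmatrix}\tau Q&-I\\ \Pi&0\end{pmatrix}.
\]
The operator $\cM$ is bounded, self-adjoint, and coercive because $\tau\sigma<1$.
The operator $H$ is monotone and has a bounded inverse because $Q$ is coercive.
Therefore
$\|z^n\|_\cM^2\ge\|z^{n+1}\|_\cM^2+\|\cM^{-1}Hz^{n+1}\|_\cM^2\ge q^{-2}\|z^{n+1}\|_\cM^2$, and $\|z^0\|_\cM\le C\|\theta\|$.
\end{proof}

\section{The Depth--Resolution Law}

\begin{theorem}[Critical depth]\label{thm:main}
Let $d\ge2$ and $\tau\sigma<1$, and let Assumption~\ref{asm} hold.
There is $C$ such that the following statements hold for all $k\ge C$.
\begin{enumerate}
\item For either solver there is a set $\cR$ of depths, independent of $k$ and meeting $[R,CR]$ for every integer $R\ge1$, with the following property.
If $r\in\cR$ and $r\le C^{-1}\log k$, then $A_{r,k}$ has at least $C^{-r}k^d$ eigenvalues, counted with multiplicity, with real part at most $-C^{-r}$.
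If
\begin{equation}\label{eq:tau}
\tau>\max_{[0,T]\times\Gamma}c^\star\rho^\star,
\end{equation}
then $\cR$ contains every depth.
\item We have $\|J\theta\|\ge k^{-C}\|\theta\|$ on $V_k$.
For the lifted solver and $r\ge C\log k$,
\[
\langle A_{r,k}\theta,\theta\rangle\ge\tfrac12\|J\theta\|^2\qquad(\theta\in V_k).
\]
\end{enumerate}
\end{theorem}

Thus, for the lifted solver and all step sizes, the largest unstable depth is $\Theta(\log k)$.
By part~(2), the exact loss has a positive definite Hessian on $V_k$ at the truth, so the instability is caused by truncation alone.
The proof rests on four lemmas.

\subsection{Response to High Frequencies}

We extend the equilibrium to $\T^d$ by reflection and define $J$ and $J_r$ there by the same formulas.
They commute with the coordinate reflections and reduce to the original operators on even functions.
For $n\in\mathbb Z^d\setminus\{0\}$ let $e_n=e^{i\pi n\cdot s}$, $\xi=n/|n|$, and $\Xi=(0,\xi)\in\R^{1+d}$.
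Define
\begin{equation}\label{eq:j}
j(t,s,\xi)=\frac\rho c\,\frac{\frac12|v|^2-(v\cdot\xi)^2}{\gamma c+(v\cdot\xi)^2}.
\end{equation}
Let $j_r(t,s,\xi)$ be the density output of~\eqref{eq:Jr}, run pointwise in $\R^{1+d}$ with $\theta=1$ and with $\frac12\Xi\Xi^\top$ in place of $S$.
Put $a_r(s,\xi)=\int_0^Tj_r\,j\,dt$.

\begin{lemma}[Plane waves]\label{lem:wave}
We have $\|a_r\|_{C^2}\le C^r$ and, for $b\in C^1(\T^d)$,
\[
\|J_r^*J(be_n)-a_r(\cdot,\xi)\,be_n\|\le C^r|n|^{-1/2}\|b\|_{C^1}.
\]
\end{lemma}

The matrix $A_{r,k}$ need not be symmetric, so a negative value of its quadratic form would not imply instability.
The next lemma produces actual eigenvalues.

\begin{lemma}[Unstable eigenvalues]\label{lem:eig}
Let $d\ge2$.
For every $C_0$ there is $C$ with the following property.
If $a_r(s_0,\xi_0)\le-C_0^{-r}$ for some $s_0$ and some unit vector $\xi_0$ with nonnegative entries, and if $r\le C^{-1}\log k$, then $A_{r,k}$ has at least $C^{-r}k^d$ eigenvalues with real part at most $-C^{-r}$.
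\end{lemma}

Both lemmas are proved in appendix~\ref{app:wave}.

\begin{remark}
The numerator of~\eqref{eq:j} is proportional to $1-2\cos^2\omega$, where $\omega$ is the angle between $v$ and $\xi$.
The same factor governs the recovery of a conductivity from a power density, where Kuchment and Steinhauer~\cite{ks} restore ellipticity in the interior by combining measurements.
\end{remark}

\subsection{The Obstruction at the Walls}

Number the coordinates so that $\Gamma$ is parallel to the first axis, and let $\xi(\omega)=(\cos\omega,\sin\omega,0,\dots,0)$.
On $\Gamma$ the no-flux condition makes $v$ parallel to $\Gamma$ at all times and in all instances.
Hence $j$ vanishes at $\omega=\pi/4$ for all of them simultaneously.
For $s\in\Gamma$ this gives $a_r(s,\xi(\pi/4))=0$ and, at $\omega=\pi/4$,
\begin{equation}\label{eq:beta}
\beta_r(s):=\partial_\omega a_r=\int_0^Tj_r\,\partial_\omega j\,dt,\qquad
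\partial_\omega j=\frac\rho c\,\frac{|v|^2}{\gamma c+\frac12|v|^2}.
\end{equation}
So $a_r$ changes sign unless $\beta_r$ vanishes.

\begin{lemma}[Truncation moves the zero]\label{lem:edge}
Under Assumption~\ref{asm}(a), there is $C$ such that every interval $[R,CR]$ with integer $R\ge1$ contains a depth $r$ with $\max_\Gamma|\beta_r|\ge C^{-r}$.
Under~\eqref{eq:tau} this bound holds for every $r\ge1$.
\end{lemma}

The proof, in appendix~\ref{app:edge}, computes the generating function of the $\beta_r$.
Its leading coefficient at infinity has a fixed sign, which rules out long runs of cancellation in the time integral.

\subsection{Polynomial Stability and Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Polynomial stability]\label{lem:stab}
Under Assumption~\ref{asm}(c), $\|J\theta\|\ge k^{-C}\|\theta\|$ for all $\theta\in V_k$ and $k\ge2$.
\end{lemma}

\begin{proof}
In strong form, \eqref{eq:J} says
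\begin{equation}\label{eq:lin}
\frac{\gamma\dot\rho}\rho=\psi_t+v\cdot\nabla\psi+\frac\theta2|\nabla\phi|^2,\qquad
\dot\rho_t+\dv(\dot\rho v+c\rho\nabla\psi+\theta\rho\nabla\phi)=0,
\end{equation}
with $\dot\rho(0)=0$ and $\psi(T)=-\gamma_T\dot\rho(T)/\rho(T)$.
The function $\psi$ solves the coercive conormal problem $\langle Q^{-1}(\Lambda\psi-B\theta),\Lambda\chi\rangle=0$ on $[0,T]\times\T^d$.
Elliptic regularity gives $\|\psi\|_{H^{m+1}}+\|\dot\rho\|_{H^m}\le C_m\|\theta\|_{H^m}$.
Evaluate the second equation of~\eqref{eq:lin} at $t=T$ and use the terminal condition.
The trace theorem and interpolation yield
\[
\|\dv(\theta\rho\nabla\phi)(T)\|\le C\|\dot\rho\|_{H^3}\le C\|J\theta\|^{1/2}\|\theta\|_{H^6}^{1/2}.
\]
Next we use a weighted $L^1$ argument that goes back to Alessandrini~\cite{aless}.
Almost everywhere, $\dv(|\theta|\rho\nabla\phi)=\operatorname{sgn}(\theta)\dv(\theta\rho\nabla\phi)$.
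Multiplying by $\phi$ and integrating by parts gives, for every smooth $\theta$,
\begin{equation}\label{eq:weighted}
\int|\theta|\,\rho(T)|\nabla\phi(T)|^2\le C\|J\theta\|^{1/2}\|\theta\|_{H^6}^{1/2}.
\end{equation}
By (c) and compactness, at every point $\nabla\phi(T)$ vanishes to order at most a fixed $p$ in some instance.
Taylor's formula then shows that the integral of $|\nabla\phi(T)|^2$ over any ball of radius $\varepsilon\le1$, summed over instances, is at least $\varepsilon^{d+2p}/C$.
For $\theta\in V_k$, Bernstein's inequality gives $|\theta|\ge\frac12\|\theta\|_\infty$ on a ball of radius $1/(Ck)$, and $\|\theta\|_{H^6}\le Ck^6\|\theta\|$.
Thus~\eqref{eq:weighted} implies $k^{-d-2p}\|\theta\|\le Ck^3\|J\theta\|^{1/2}\|\theta\|^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cR$ be the set of depths for which the bound in Lemma~\ref{lem:edge} holds.
For $r\in\cR$ choose $s_0\in\Gamma$ with $|\beta_r(s_0)|\ge C^{-r}$.
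Let $M=C^r$ bound both $|\partial_\omega^2a_r|$ and $2|\beta_r|$.
At $\omega=\pi/4-\beta_r(s_0)/M\in(0,\pi/2)$, Taylor's formula gives $a_r(s_0,\xi(\omega))\le-\beta_r(s_0)^2/(2M)$.
Lemma~\ref{lem:eig} now proves part~(1).
Part~(2) follows from Lemmas~\ref{lem:geo} and~\ref{lem:stab}, since
\begin{equation}\label{eq:form}
\langle A_{r,k}\theta,\theta\rangle=\langle J\theta,J_r\theta\rangle\ge\|J\theta\|\bigl(\|J\theta\|-Cq^r\|\theta\|\bigr).\qedhere
\end{equation}
\end{proof}

\section{Consequences for Training}

\subsection{Escape and Recovery on Fine Grids}

\begin{theorem}[Training dynamics]\label{thm:train}
Let $d\in\{2,3\}$ and consider the iteration~\eqref{eq:train} under the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let $r,k$ be as in Theorem~\ref{thm:main}(1).
For every learning rate $\eta>0$ there is $\varepsilon>0$, independent of $h$ and $\delta$, with the following property.
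For almost every $\theta_0$ with $\|\theta_0\|\le\varepsilon$, the iterates leave the ball of radius $\varepsilon$ whenever $h$ and $\delta$ are small enough (depending on $\theta_0$).
\item Use the lifted solver with $r,k$ as in Theorem~\ref{thm:main}(2), and put $\lambda=\frac12k^{-2C}$.
There are $\varepsilon,\eta_0>0$ such that, for $\|\theta_0\|\le\varepsilon$, $\eta\le\eta_0$, and small $h,\delta$,
\[
\|\theta_i\|\le(1-\eta\lambda/4)^i\|\theta_0\|+4e/\lambda\qquad(i\ge0),
\]
where $e=\sup\|d_h-D\|\to0$ as $h,\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A=A_{r,k}$, and take $\varepsilon$ smaller than the radius of $\mathcal B$.

(1) Split $V_k=E^u\oplus E^c$ according to whether the eigenvalues of $I-\eta A$ have modulus greater than one or not; then $E^u\ne\{0\}$.
Choose $\nu>0$ and norms in which $I-\eta A$ expands $E^u$ by at least $1+3\nu$ and $E^c$ by at most $1+\nu$, and use their maximum on $V_k$.
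Choose $\varepsilon$ so that $\eta(D-A)$ is $\nu$-Lipschitz in this norm on the $\varepsilon$-ball.

Suppose that two distinct orbits of $\theta\mapsto\theta-\eta D(\theta)$ stay in that ball and that their initial difference satisfies $|\Delta^u|\ge|\Delta^c|$.
The next difference satisfies $|\Delta_+^u|\ge(1+2\nu)|\Delta^u|\ge|\Delta^c_+|$, so the differences grow without bound, which is impossible.
The closed set of initial points that never leave the ball therefore meets each translate of $E^u$ at most once, and is null by Fubini's theorem.
Every other orbit leaves in finitely many steps.
By Proposition~\ref{prop:limit}, the discrete iterates converge to it up to and including its exit step.

(2) We have $\langle A\theta,\theta\rangle\ge\lambda\|\theta\|^2$, so $\|I-\eta A\|\le1-\eta\lambda/2$ for $\eta\le\lambda/\|A\|^2$.
Choose $\varepsilon$ so that $\|D(\theta)-A\theta\|\le\lambda\|\theta\|/4$ on the ball.
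Then $\|\theta_{i+1}\|\le(1-\eta\lambda/4)\|\theta_i\|+\eta e$.
The ball is invariant once $e\le\lambda\varepsilon/4$, and the bound follows by induction.
\end{proof}

For the lifted solver, \eqref{eq:form} also shows that every eigenvalue of $A_{r,k}$ has real part at least $-Cq^{2r}$.
The growth rate in part~(1) is then $e^{-\Theta(r)}$, so a short run need not reveal it.
We do not claim to explain the late instabilities reported in~\cite{lcf}, which were observed with a neural network and Adam, and also under full unrolling.

\subsection{Bounded Depth Away from the Degeneracy}

\begin{proposition}[One depth for all resolutions]\label{prop:elliptic}
Let $d\ge1$, let Assumption~\ref{asm} hold, and use the lifted solver.
Let $E\subset\overline\Omega$ be compact.
Suppose that, for each $s\in E$ and each unit vector $\xi$, we have $(v\cdot\xi)^2\ne\frac12|v|^2$ at some time in some instance.
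Then there are $r_E$ and $\lambda_E>0$ such that $\langle J\theta,J_r\theta\rangle\ge\lambda_E\|\theta\|^2$ for all $r\ge r_E$ and all $\theta\in L^2$ supported in $E$.
\end{proposition}

The proof is in appendix~\ref{app:elliptic}.
For $d=1$ the hypothesis says only that no point of $E$ is always at rest.
For $d=2$ it says that each point of $E$ sees two velocities that are neither parallel nor orthogonal.
No choice of instances achieves this on a wall.

\section{Conclusion}

For inverse potential MFGs in a box of dimension at least two, the depth beyond which truncated differentiation is stable grows at least like the logarithm of the parameter resolution.
For the lifted solver this order is exact.
Refining the grid, solving the forward problem more accurately, lowering the learning rate, and adding instances do not remove the obstruction.

The results are local and concern gradient descent with exact proximal steps.
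The recovery statements are proved only for the lifted solver.
The constant in the logarithmic law, and the behavior of neural parameterizations with adaptive optimizers, remain open.

\appendix

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Constants in this appendix may depend on $k$, $r$, and the bounds on $h_t/h$.

\paragraph{Step 1: the continuum branch.}
Eliminating $\rho$ through~\eqref{eq:mfg} gives a quasilinear elliptic problem for $\phi$ with oblique conditions at $t=0,T$.
(This reduction is due to Lions; see~\cite{munoz}.)
Its linearization has the coercive form $\langle Q^{-1}\Lambda\psi,\Lambda\chi\rangle$, and is therefore an isomorphism in H\"older spaces by Schauder theory~\cite[Chapter~6]{gt}.
The implicit function theorem gives a smooth branch $\theta\mapsto\phi_\theta\in C^{3,1/2}$ on a ball $\mathcal B$, with derivative~\eqref{eq:J}.
The coefficients $Q$ and $B$ depend smoothly on $\theta$ in the supremum norm, which proves the statements about $D$.

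Since $c$ is analytic, $\phi_\theta$ solves an analytic elliptic equation and is analytic for $0<t<T$~\cite{morrey}.
By Assumption~\ref{asm}(b), after shrinking $\mathcal B$, each set $\{\partial_l\phi_\theta=0\}$ is null.
By compactness it suffices to prove $d_h\to D(\theta)$ along any sequence with $h,\delta\to0$ and parameters tending to $\theta\in\mathcal B$.

\paragraph{Step 2: convergence of the discrete equilibria.}
In the lifted formulation, the range of $K^*$ consists of the vectors
\[
\Lambda_h\varphi=\bigl((\varphi^{j+1}-\varphi^j)/h_t,\ D^+\varphi^j,\ D^-\varphi^j,\ -\varphi^{N_t}\bigr),\qquad0\le j<N_t,
\]
where $D^\pm$ are one-sided differences.
The standard formulation corresponds to $\varphi^{N_t}=0$.
The minimizers agree, so in this step we use the lifted one.

For a slot vector write $y^\sharp=(\max(y^+,0),\min(y^-,0))$, and let $\kl(a|b)=a\log(a/b)-a+b$.
For $x$ satisfying the sign constraints, the Fenchel gap $\cG(x,y)=f_c(x)+f_c^*(y)-\langle x,y\rangle$ equals
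\[
\int_{\Omega_T}\Bigl(\gamma\kl(\rho|\hat\rho)+\frac\rho{2c}\Bigl|\frac m\rho-cy_m^\sharp\Bigr|^2+m\cdot(y_m^\sharp-y_m)\Bigr)+\gamma_T\int_\Omega\kl(\zeta|\hat\zeta),
\]
where $\hat\rho=\exp((y_\rho+\frac c2|y_m^\sharp|^2)/\gamma-1)$ and $\hat\zeta=\mu_1\exp(y_\zeta/\gamma_T-1)$.
All four terms are nonnegative.

Build $\tilde x$ from cell averages of $\rho(t_j)$ and face-time averages of $m$, placing each flux in the slot of its sign.
Add the time-independent $O(h)$ correction that matches the sampled $\mu_0$, and let $\tilde\zeta=\tilde\rho^{N_t}$.
Then $K\tilde x=b$.
Let $\tilde y=\Lambda_h\phi$, with $\phi$ sampled on the grid.
By~\eqref{eq:mfg}, $\cG(\tilde x,\tilde y)\le Ch^2$.
Indeed, the arguments in the first, second, and fourth terms agree up to $O(h)$.
The third term is nonzero only where two $O(h)$-accurate approximations of $\rho v_l$ and $\partial_l\phi$ have opposite signs, and then both factors are $O(h)$.

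Since $\tilde x$ is feasible with positive density and the constraints are polyhedral, the minimizer $x_h$ has a subgradient $y_h=\Lambda_h\phi_h$, and $\rho_h>0$.
As $\tilde x-x_h\perp\tilde y-y_h$, we have the Prager--Synge identity
\[
\cG(x_h,\tilde y)+\cG(\tilde x,y_h)=\cG(\tilde x,\tilde y)\le Ch^2 .
\]
The second gap gives $m_h/\rho_h=c\,y_{h,m}^\sharp\to(v,v)^\sharp$ in $L^2$.
The first gives $\zeta_h\to\rho(T)$ in measure and $\int\kl(\rho_h|\hat\rho)\le Ch^2$, with $\hat\rho=\rho+O(h)$.
Cells have volume comparable to $h^{d+1}\ge h^4$, so $\rho_h\le Ch^{-2}$.
From $(a-\hat\rho)^2\le C\frac{2+a}{\log(2+a)}\kl(a|\hat\rho)$ we conclude that $\|\rho_h-\hat\rho\|^2\le C/\log(1/h)\to0$.
These estimates are uniform on $\mathcal B$.

\paragraph{Step 3: the tracked proximal steps.}
The map~\eqref{eq:pdhg} is Lipschitz uniformly in $h$.
The tracked proximal inputs and outputs therefore lie within $C\delta$ of their equilibrium values.
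For an input $y$, the output in a cell satisfies
\begin{equation}\label{eq:prox}
m=\frac{c\rho}{c\rho+\tau}\,y_m^\sharp,\qquad\text{that is,}\qquad \frac m\rho=\frac c\tau(y_m^\sharp-m).
\end{equation}
Hence the densities and velocities of all tracked outputs have the same $L^2$ limits as in Step~2.

The proximal map is $y\mapsto P(y_\rho,y_m^\sharp)$, where $P$ is the smooth nonexpansive proximal map without sign constraints.
Its output density minimizes $|y_m^\sharp|^2/(2(c\rho+\tau))$ plus a strictly convex function independent of $c$.
Implicit differentiation and~\eqref{eq:prox} give
\begin{equation}\label{eq:dom}
|\partial_c\rho|\le\frac{|c\rho-\tau|}{2c^2},\qquad|\partial_cm|\le\frac{3\tau}{2c^2}\,\frac{|m|}\rho .
\end{equation}
These bounds also hold on the last slice of the standard solver, whose measure tends to zero.

On the open set $\{\partial_l\phi>0\}$, Step~2 gives $D_l^+\phi_h\to\partial_l\phi$ in measure.
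The same holds for its translate $D_l^-\phi_h$.
The inputs of both $l$th slots, which are $m^\pm_{h,l}+\tau D_l^\pm\phi_h$ up to $C\delta$ in $L^2$, thus have positive limits in measure.
So the derivative of $y\mapsto y^\sharp$ tends in measure to $1$ in the $+$ slot and to $0$ in the $-$ slot.
On $\{\partial_l\phi<0\}$ the roles are reversed.

Let $\iota$ be the isometry that places $\dot m_l$ in the slot with the sign of $\partial_l\phi$, and let $G=(I+\tau Q)^{-1}$.
The other slot has limiting velocity zero and decouples in the Hessian.
The proximal Jacobians are bounded by one and converge in measure to $\iota G\iota^*$, so they converge strongly as operators.
The parameter derivatives converge in measure to $-\tau\iota GB\theta'$.
By~\eqref{eq:dom} and Vitali's theorem they converge in $L^2$.

\paragraph{Step 4: the projections.}
Let $Y=\{(\psi_t,\nabla\psi,\nabla\psi,-\psi(T)):\psi\in X\}$, with orthogonal projection $\Pi_Y$.
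Sampling smooth functions shows that every element of $Y$ is a strong limit of vectors $\Lambda_h\varphi_h$.
Conversely, if $\Lambda_h\varphi_h$ is bounded, summing backward in time bounds $\varphi_h$ in $L^2$, and summation by parts shows that all weak limits of $\Lambda_h\varphi_h$ lie in $Y$.
These two facts give $\Pi_hy\rightharpoonup\Pi_Yy$.
Since $\|\Pi_hy\|^2=\langle y,\Pi_hy\rangle$, the convergence is strong.

By~\eqref{eq:S}, $\iota^*\Pi_Y\iota=S$.
We may therefore pass to the limit in the $r$ differentiated steps of~\eqref{eq:pdhg} and apply $\iota^*$, which gives~\eqref{eq:Jr}.
Thus $\partial_c\rho^{(r)}[\theta']\to J_{r,\theta}\theta'$ and $\rho^{(r)}-\rho^{\rm obs}\to\rho_\theta-\rho^\star$ in $L^2$, and $d_h\to D(\theta)$. \qed

\section{Proofs of Lemmas~\ref{lem:wave} and~\ref{lem:eig}}\label{app:wave}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
For $y\in C^1([0,T]\times\T^d;\mathbb C^{1+d})$, regard $ye_n$ as an element of $\cH$ with terminal component zero.
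Write $\approx$ for equality up to $C|n|^{-1/2}\|y\|_{C^1}$ in $\cH$.
The cutoff $\chi(t)=\min(1,|n|t,|n|(T-t))$ satisfies $\|1-\chi\|+|n|^{-1}\|\chi'\|\le C|n|^{-1/2}$.
We use two constructions.
\begin{enumerate}
\item[(i)] If $y=b\,\Xi$, then $\psi=\chi be_n/(i\pi|n|)$ lies in $X$, and $ye_n\approx\Lambda\psi\approx(0,\nabla\psi,0)$.
\item[(ii)] If $y\cdot\Xi=0$, let $z$ be the row-wise space-time divergence of $\chi(y\Xi^\top-\Xi y^\top)e_n/(i\pi|n|)$.
Then $z\approx ye_n$.
Also $z\perp\Lambda H^1$, because this matrix is antisymmetric and vanishes at $t=0,T$.
\end{enumerate}
In case (ii), $Sz=0$.
In case (i), \eqref{eq:S} gives $S(\Lambda\psi+(0,\nabla\psi,0))=\Lambda\psi$.
Hence, for every $y$,
\begin{equation}\label{eq:Ssym}
S(ye_n)\approx\tfrac12\Xi\Xi^\top y\,e_n .
\end{equation}

Next solve $Qx+B1=p\,\Xi$ and $x\cdot\Xi=0$ pointwise for $x=(\dot\rho,\dot m)$ and $p$.
These equations read
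\[
\frac{\gamma\dot\rho}\rho=p\,v\cdot\xi+\frac{|v|^2}{2c^2},\qquad
\Bigl(\dot\rho+\frac\rho c\Bigr)v\cdot\xi+c\rho p=0,
\]
so $\dot\rho=j$.
Applying (i) to $bp\,\Xi$ and (ii) to $bx$ produces a solution of~\eqref{eq:J} whose source differs from $B(be_n)$ by $O(|n|^{-1/2}\|b\|_{C^1})$.
The solution depends boundedly on the source, so $J(be_n)=jbe_n+O(|n|^{-1/2}\|b\|_{C^1})$.

By~\eqref{eq:Jr}, $\dot x^r$ is obtained from $B\theta$ by a linear combination of products of at most $2r$ factors $G=(I+\tau Q)^{-1}$ and $S$, with coefficients of total size at most $C^r$.
Both factors are self-adjoint, so the adjoint reverses each product.
Apply~\eqref{eq:Ssym} one factor at a time.
Each factor multiplies the $C^1$ norm of the amplitude by at most $C$, and therefore
\[
J_r^*(jbe_n)=\Bigl(\int_0^Tj_rj\,dt\Bigr)be_n+O\bigl(C^r|n|^{-1/2}\|b\|_{C^1}\bigr).
\]
The same product structure gives $\|a_r\|_{C^2}+\|J_r\|\le C^r$.
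\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
We first diagonalize $A_{r,k}$ approximately in a basis of wave packets.
Give $\T^d$ unit measure, and let $\ell$ be an odd integer comparable to $k^{1/(d+3)}$.
The normalized Dirichlet kernel $b=\ell^{-d/2}\sum_{|n'|_\infty<\ell/2}e_{n'}$ satisfies
\[
\|b\|_{C^1}\le C\ell^{1+d/2},\qquad\int\operatorname{dist}(s,0)^2|b|^2\le C/\ell .
\]
Tile $\{1,\dots,\ell\lfloor k/\ell\rfloor\}^d$ by cubes of side $\ell$.
For their centers $n$ and for $y\in(2/\ell)\mathbb Z^d/2\mathbb Z^d$, the functions $p_{y,n}=b(\cdot-y)e_n$ are orthonormal.
Lemma~\ref{lem:wave} gives
\[
\|J_r^*Jp_{y,n}-a_r(y,n/|n|)\,p_{y,n}\|^2\le C^r\bigl(\ell^{-1}+\ell^{d+2}/|n|\bigr).
\]

Sum each packet over the $2^d$ coordinate reflections and divide by $2^{d/2}$.
This bounded operation commutes with $J_r^*J$.
It preserves orthonormality because the reflected spectra are disjoint.
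We obtain all but $O(\ell k^{d-1})$ vectors of an orthonormal basis of the complexification of $V_k$.
In this basis $A_{r,k}=\Delta+E$, where $\Delta$ is diagonal with the real entries $a_r(y,n/|n|)$, completed by zeros.
Since $d\ge2$, the average of $1/|n|$ over the centers is at most $C/k$.
Hence the Frobenius norm of $E$ satisfies
\[
\|E\|_F^2\le C^rk^d\bigl(\ell^{-1}+\ell^{d+2}/k\bigr)\le C^rk^d/\ell .
\]

We now compare eigenvalues, following Kahan~\cite{kahan}.
Write a Schur form of $A_{r,k}$ as $\operatorname{diag}(\lambda_i)+N$, with $N$ strictly upper triangular.
Then
\[
\|N+N^*\|_F=\|N-N^*\|_F\le\|A_{r,k}-A_{r,k}^*\|_F\le2\|E\|_F .
\]
Taking Hermitian parts, we find a Hermitian matrix with eigenvalues $\re\lambda_i$ within $2\|E\|_F$ of $\Delta$.
By the Hoffman--Wielandt inequality, after reordering,
\begin{equation}\label{eq:HW}
\sum_i|\re\lambda_i-\Delta_{ii}|^2\le4\|E\|_F^2\le C^rk^d/\ell .
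\end{equation}

Let $\mu=C_0^{-r}/3$; from here on constants may depend on $C_0$.
Since $a_r$ is $C^r$-Lipschitz, $a_r\le-2\mu$ within distance $C^{-r}$ of $(s_0,\xi_0)$.
Once $\ell\ge C^r$, this neighborhood contains at least $C_1^{-r}k^d$ of the pairs $(y,n/|n|)$, for some $C_1$.
By~\eqref{eq:HW}, at most $C^rk^d/(\ell\mu^2)$ of the corresponding eigenvalues have real part above $-\mu$.
For $r\le C^{-1}\log k$ with $C$ large, this is less than half of them.
\end{proof}

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

\paragraph{Step 1: the generating function.}
Fix $(t,s)$ and put
\[
\alpha=\frac\tau{c\rho},\qquad g=\frac{\tau\gamma}\rho,\qquad\kappa=\frac{\tau\sigma}2,\qquad w=\frac{\alpha|v|^2}2,\qquad\lambda=1-z .
\]
For the pointwise recursion that defines $j_r$, let $(a,b)=\lambda\sum_{r\ge1}\dot x^rz^{r-1}\in\mathbb C\times\mathbb C^d$, with $|z|$ small.
Summing~\eqref{eq:Jr} and eliminating $\dot u$ gives
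\[
(\lambda+g)a-\alpha v\cdot(b-av)=-\frac\rho c\,w,\qquad
Wb+\alpha(b-av)=\frac\rho c\,\alpha v .
\]
Here $W=\lambda I+\kappa\lambda^{-1}(1-\lambda^2)\xi\xi^\top$, which has eigenvalue $\lambda'=\kappa/\lambda+(1-\kappa)\lambda$ along $\xi$ and $\lambda$ on $\xi^\perp$.
The second equation gives $b=\alpha(a+\rho/c)(W+\alpha)^{-1}v$.
Substituting in the first, we find
\[
a=\frac\rho c\,\frac{w-\alpha E}{\lambda+g+\alpha E},\qquad E=v\cdot W(W+\alpha)^{-1}v .
\]
When $(v\cdot\xi)^2=\frac12|v|^2$,
\[
\alpha E=w\Bigl(\frac{\lambda'}{\lambda'+\alpha}+\frac\lambda{\lambda+\alpha}\Bigr)=w(1-\lambda F),\qquad
F=\frac\alpha{\kappa+\alpha\lambda+(1-\kappa)\lambda^2}-\frac1{\lambda+\alpha}.
\]
Therefore, for $s\in\Gamma$ and $\omega=\pi/4$,
\begin{equation}\label{eq:gen}
\sum_{r\ge1}j_rz^{r-1}=\frac\rho c\,\frac{wF}{\lambda+g+w(1-\lambda F)} .
\end{equation}
If $\re\lambda>0$, then $\re\lambda'>0$, so $F$ is finite and $\re(1-\lambda F)>0$.
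The right side of~\eqref{eq:gen} is thus holomorphic for $\re z<1$.
Uniformly in $t$ and the instance, it is also holomorphic for large $|z|$, where it equals $-(\rho w/c)z^{-2}+O(|z|^{-3})$.

\paragraph{Step 2: arbitrary step sizes.}
The argument is modeled on the proof of Ostrowski's overconvergence theorem.
Choose $s\in\Gamma$ at which $v$ does not vanish for all times and instances, and let $\Phi(z)=\sum_{r\ge1}\beta_r(s)z^{r-1}$.
By~\eqref{eq:beta} and Step~1, there is $L>4$ such that $\Phi$ is holomorphic on $\{\re z<1\}\cup\{|z|>L/4\}$.
In particular $|\beta_r|\le C2^r$.
Moreover
\begin{equation}\label{eq:res}
\frac1{2\pi i}\oint_{|z|=L}z\,\Phi(z)\,dz=-\int_0^T\frac{\rho w}c\,\partial_\omega j\,dt<0 .
\end{equation}

Let $U=\{|z|<2L\}\cap(\{\re z<\frac12\}\cup\{|z|>L/2\})$.
This connected open set contains the disc $|z|\le\frac14$ and the circle $|z|=L$.
By the two-constants theorem~\cite[Section~4.3]{ransford}, there is $\vartheta\in(0,1)$ such that every bounded holomorphic $\Psi$ on $U$ satisfies
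\[
\sup_{|z|=L}|\Psi|\le\Bigl(\sup_{|z|\le1/4}|\Psi|\Bigr)^\vartheta\Bigl(\sup_U|\Psi|\Bigr)^{1-\vartheta}.
\]
Suppose that $|\beta_r(s)|\le2^{-MR}$ for all $r\in[R,MR]$, and let $\Psi=\Phi-\sum_{r<R}\beta_rz^{r-1}$.
Then $|\Psi|\le C(4L)^R$ on $U$ and $|\Psi|\le C2^{-MR}$ on the disc, with $C$ independent of $M$ and $R$.
Hence $|\Psi|\le C(4L\,2^{-\vartheta M})^R$ on the circle.
But subtracting a polynomial does not change the integral~\eqref{eq:res}.
For a large integer $M$ independent of $R$, this is a contradiction.
So some $r\in[R,MR]$ has $|\beta_r(s)|>2^{-MR}\ge2^{-Mr}$.

\paragraph{Step 3: every depth under~\eqref{eq:tau}.}
Now $\alpha$ is bounded below by a constant greater than one on $[0,T]\times\Gamma$.
Since $\alpha^2>4\kappa(1-\kappa)$, we can factor $\kappa+\alpha\lambda+(1-\kappa)\lambda^2=(1-\kappa)(\lambda+\lambda_1)(\lambda+\lambda_2)$ with $\lambda_1,\lambda_2>0$.
With $\lambda_0=((\alpha^2-\kappa)/(1-\kappa))^{1/2}>\alpha$,
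\[
F=(\lambda_0-1+z)\Bigl(1+\frac{\lambda_0-\alpha}{1+\alpha-z}\Bigr)\frac1{(1+\lambda_1-z)(1+\lambda_2-z)} .
\]
Each factor has nonnegative Taylor coefficients in $z$, and $F=(\alpha-1)/(\alpha+1)$ at $z=0$.
The coefficient of $z^{r-1}$ in $F/(\lambda+g)$ is therefore at least $\frac{\alpha-1}{\alpha+1}(1+g)^{-r}$.

On $|z|=\frac12$, restoring the term $w(1-\lambda F)$ in the denominator changes this function by at most $Cw$.
By Cauchy's estimate it changes the coefficient by at most $Cw2^r$.
So there is $C_1$ such that $j_r\ge C^{-r}|v|^2$ wherever $|v|\le\varepsilon:=C_1^{-r}$.
Enlarge $C_1$ so that $\varepsilon$ is less than the maximum of $|v|$ on $[0,T]\times\Gamma$.

The velocity vanishes at the endpoints of $\Gamma$, which are corners of $\Omega$.
By continuity there is $s\in\Gamma$ with $\max_t|v(t,s)|=\varepsilon$.
Since $v$ is Lipschitz in $t$, \eqref{eq:beta} gives
\[
\beta_r(s)\ge C^{-r}\int_0^T|v(t,s)|^4\,dt\ge C^{-r}\varepsilon^5 .
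\]
This is the required bound. \qed

\section{Proof of Proposition~\ref{prop:elliptic}}\label{app:elliptic}

By the inequality in~\eqref{eq:form}, it suffices to prove $\|\theta\|\le C_E\|J\theta\|$ for $\theta$ supported in $E$.
As in~\cite{ks}, we first obtain this estimate modulo compact terms from an overdetermined elliptic system.

Let $\mathcal D=\partial_t+v\cdot\nabla$ and $\mathcal L=\dv(c\rho\nabla\,\cdot\,)$.
Applying $\mathcal L$ to the first equation of~\eqref{eq:lin} and $\mathcal D$ to the second gives
\[
\mathcal L\bigl(\tfrac\theta2|\nabla\phi|^2\bigr)-\mathcal D\dv(\theta\rho\nabla\phi)
=\mathcal L(\gamma\dot\rho/\rho)+\mathcal D\bigl(\dot\rho_t+\dv(\dot\rho v)\bigr)-[\mathcal L,\mathcal D]\psi .
\]
The right side has order two in $\dot\rho$ and $\psi$.
Since $\theta_t=0$, the left side is a second-order operator in $s$ applied to $\theta$, with principal symbol $-(\rho/c)(\frac12|v|^2|\xi|^2-(v\cdot\xi)^2)$.
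Integrating against $\chi\in C_c^\infty(0,T)$ yields an operator $\mathcal P_\chi$ on $\T^d$ with
\[
\|\mathcal P_\chi\theta\|_{H^{m-2}}\le C_{\chi,m}\bigl(\|\dot\rho\|_{H^m}+\|\psi\|_{H^m}\bigr).
\]
By hypothesis and compactness, finitely many choices of $\chi$ and of the instance give principal symbols with no common zero $\xi\ne0$ over a neighborhood of $E$ and its reflections.
The elliptic estimate for this system is
\[
\|\theta\|\le C_E\bigl(\|J\theta\|+\|\psi\|+\|\theta\|_{H^{-1}}\bigr).
\]
The last two terms are compact in $\theta$, because $\theta\mapsto\psi$ is bounded from $L^2$ to $H^1$.

They can be dropped once $J$ is known to be injective on functions supported in $E$.
Suppose that $J\theta=0$.
If $\theta\in H^m$, then $\psi\in H^{m+1}$, so $\mathcal P_\chi\theta\in H^{m-1}$ and $\theta\in H^{m+1}$.
Thus $\theta$ is smooth.
By~\eqref{eq:weighted}, $\theta\nabla\phi(T)=0$ in every instance, and Assumption~\ref{asm}(c) gives $\theta=0$. \qed

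\end{document}
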